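# Exact Limits on Time-Consistent Performance in Cooperative Control of Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed model predictive control (MPC) for cooperation, the solution of the task emerges from optimization, and the available performance bounds refer to the initial time. We determine the best bound that can hold at all times: the smallest factor by which the remaining cost can be kept within the optimal cost over all solutions. For every network of at least two controllable, unconstrained linear agents with quadratic costs, we compute the worst case of this factor exactly. Over a class of tasks that includes all set-point tasks, it is determined by the network's non-oscillating exponential modes and is attained by a state feedback. Over all periodic tasks, it equals the factor of one-step deadbeat control, which may be infinite. The lower bounds apply to every controller and persist under constraints. For $m$ scalar integrators with optimal time constants at most $\tau$ and set-point tasks of dimension $d$, the factor is at most $\min\{m,\,d+1,\,(\ln\tau+7)/\pi\}$. Each term is sharp, the last up to an additive constant.

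## I. Introduction

Coordination problems such as spacing satellites, sharing a load, or agreeing on a meeting point have many solutions. It is attractive to let the agents find a cheap one themselves. Artificial references [2] make this possible in MPC, because they turn the target into a decision variable. Köhler, Müller, and Allgöwer [1] developed this idea into a distributed scheme for heterogeneous agents and periodic tasks. See [3] for a recent scheme that optimizes a consensus equilibrium online.

The scheme of [1] stores the previous artificial reference and penalizes changes to it with a weight that grows with the horizon $N$. This penalty is omitted in the first time step. For large $N$, the agents therefore choose a solution once and then stay close to it. The performance results [1, Thms. 5 and 6], which extend [4], concern the cost accumulated from that first step.

For a prescribed reference, MPC performance bounds hold from every state of an invariant set [5], and hence at every time along the closed loop. We ask how far the results of [1] can be improved in this direction. Any bound for a scheme without a stored reference would have this form, as would any bound valid on an invariant set of the extended state of [1].

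The obstacle is that the cheapest solution changes while the agents travel towards it. Such time inconsistency is classical [6] and is usually treated through equilibrium strategies, e.g. [7]. Costs measured against a limit that depends on the initial state also appear in optimal semistable control with linear controllers [8]. These works do not determine the best factor that an arbitrary controller can guarantee for a given system. We obtain the following results.

- We give a lower bound for all controllers, including those for constrained nonlinear agents, when the solution set is locally a half-space (Theorem 1).
- For unconstrained linear networks, we find the exact worst-case factor over translation-invariant tasks and a state feedback that attains it (Theorem 2). It equals one only if the linear-quadratic regulator (LQR) closed loop is a nonnegative multiple of the identity.
- For the same networks, we find the exact worst-case factor over all periodic tasks (Theorem 3).
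- For integrators with set-point tasks, we derive sharp bounds in the network size, task dimension, and time constants (Theorem 4). For consensus, nonlinear feedback achieves the factor 2, whereas the worst case for linear feedback is $m$ (Theorem 5).

Three tools are borrowed. The lower bound uses the cone argument of Krein and Rutman [9]. The feedback interpolates over a convex hull as in [10], [11]. The weighted $\ell_1$ inequality behind the bound $d+1$ is due to Huang et al. [12], who proved it for strategyproof regression.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $|x|_{\mathcal X}$ for the distance from $x$ to $\mathcal X$. Further, $s_+=\max\{s,0\}$, $\mathbf 1$ is the all-ones vector, and $\operatorname{ran}$ denotes the range. For the Hautus test, pole placement, and Heymann's lemma, see [13].

## II. Multi-agent system

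We study $m$ agents $x_i(t+1)=f_i(x_i(t),u_i(t))$ with $x_i\in\mathbb R^{n_i}$. The stacked state is $x\in\mathbb R^n$ and the stacked input is $u$. Individual and coupling constraints are collected in $(x,u)\in Z$. An input sequence is *admissible* for $x$ if it and the resulting states $x_u(t)$ satisfy the constraints for all $t\ge0$.

Deviations $e$ and $w$ of the state and input from a reference have the stage cost $\ell(e,w)=\|e\|_Q^2+\|w\|_R^2$. The following assumption holds throughout.

**Assumption 1.** Each $f_i$ is continuously differentiable with $f_i(0,0)=0$. Its Jacobians $(A_i,B_i)$ at the origin are controllable, and $B_i$ has full column rank. The origin is interior to $Z$. The matrices $Q$ and $R$ are block diagonal and positive definite.

Let $A$ and $B$ be the stacked Jacobians. Let $P\succ0$ and $K$ be the LQR value matrix and gain. Every solution of $e(t+1)=Ae(t)+Bw(t)$ satisfies

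$$\sum_{t\ge0}\ell(e(t),w(t))\ge\|e(0)\|_P^2, \tag{1}$$

with equality exactly when $w=Ke$.

**Definition 1.** A *task* is a nonempty, shift-invariant set $\mathcal R$ of admissible $T$-periodic trajectories $r=(x_T,u_T)$, called *solutions*, whose set of initial states $\mathcal X=\{x_T(0)\mid r\in\mathcal R\}$ is closed. It is a *set-point task* if $T=1$.

The cost of an input sequence and the optimal cost are

$$J(x,u)=\inf_{r\in\mathcal R}\sum_{t\ge0}\ell\big(x_u(t)-x_T(t),\,u(t)-u_T(t)\big),\qquad V(x)=\inf_{u\text{ admissible}}J(x,u).$$

At most one solution gives a finite sum, and we call it the *emergent solution*. The remaining cost $J_t=J(x_u(t),u(t+\cdot))$ is then the tail of this sum. For unconstrained linear agents, (1) gives $V(x)=\min_{c\in\mathcal X}\|x-c\|_P^2$.

**Definition 2.** An admissible input sequence is *$\gamma$-consistent* if $J_t\le\gamma V(x_u(t))$ for all $t\ge0$. The *performance factor* $\Gamma(\mathcal R)$ is the infimum of all $\gamma\ge1$ for which every $x$ with $V(x)<\infty$ has a $\gamma$-consistent input sequence.

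Suppose a time-invariant controller guarantees $J\le\gamma V$ on a forward invariant set of plant and controller states. Then it generates $\gamma$-consistent inputs from that set. Lower bounds on $\Gamma$ therefore do not depend on the horizon, the cost design, or the controller's memory.

**Remark 1.** For linear agents with LQR terminal costs and inactive constraints, the first optimization problem in [1] minimizes $\|x-x_T(0)\|_P^2+\lambda(N)W^{\mathrm c}$. Here, $W^{\mathrm c}$ penalizes violation of the task and $\lambda(N)\to\infty$. In the limit, this selects a solution attaining $V(x)$. Thus $V$ is the benchmark of [1, Thm. 6] in this setting.

## III. Exponential modes of the tracking error

Our bounds are expressed through error trajectories $z^t(v,w)$ with $z\ge0$ and total cost at most one. They form the compact set

$$\mathcal M=\{(v,w,z)\mid z\in[0,1],\ Av+Bw=zv,\ \ell(v,w)\le1-z^2\}.$$

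Let $\mathbb S=\{g\in\mathbb R^n\mid g^\top P^{-1}g=1\}$, and define

$$h(g)=\max_{(v,w,z)\in\mathcal M}g^\top v,\qquad \nu=\max_{g\in\mathbb S}\frac1{h(g)^2}. \tag{2}$$

Define $h_0$ and $\nu_0\in[1,\infty]$ in the same way, using only the deadbeat modes $z=0$. Both $h$ and $h_0$ are support functions of compact sets, so they are continuous. Moreover, $\nu_0$ is finite exactly when the deadbeat vectors $v$ span $\mathbb R^n$, i.e. when $\operatorname{ran}A\subseteq\operatorname{ran}B$.

**Lemma 1.** We have $1\le\nu<\infty$. Moreover, $\nu=1$ if and only if $A+BK=zI$ for some $z\in[0,1)$.

*Proof.* By (1), every mode has $\|v\|_P\le1$, so $h\le1$ on $\mathbb S$. Placing $n$ distinct poles in $(0,1)$ gives modes whose vectors $\pm v$ span $\mathbb R^n$. Hence $h>0$ on $\mathbb S$.

If $h(g)=1$, a maximizing mode has $v=P^{-1}g$ and attains equality in (1). Then $w=Kv$ and $(A+BK)v=zv$ with $z\in[0,1)$. If this holds for all $g\in\mathbb S$, every nonzero vector is an eigenvector, so $A+BK=zI$. Conversely, in that case $(P^{-1}g,KP^{-1}g,z)\in\mathcal M$ for all $g\in\mathbb S$. ∎

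The next lemma reduces a statement about arbitrary trajectories to one about modes.

**Lemma 2.** Let $(e,w)$ satisfy $e(t+1)=Ae(t)+Bw(t)$ and $g^\top e(0)>0$. Suppose that

$$\sum_{s\ge t}\ell(e(s),w(s))\le\gamma\,(g^\top e(t))_+^2\quad\text{for all }t\ge0. \tag{3}$$

Then $\gamma\ge h(g)^{-2}$.

*Proof.* Consider the Hilbert space of square-summable solutions $\zeta=(e,w)$ of the linear dynamics, with $\|\zeta\|_\ell^2=\sum_t\ell(\zeta(t))$. Let $\sigma\zeta=\zeta(\cdot+1)$, and set

$$\mathcal C=\{\zeta\mid\|\sigma^t\zeta\|_\ell\le\sqrt\gamma\,g^\top e(t)\text{ for all }t\ge0\}.$$

This is a closed convex cone with $\sigma\mathcal C\subseteq\mathcal C$. It contains the given trajectory, because (3) forces $e(t)=0$ whenever $g^\top e(t)\le0$.

The section $\mathcal C_1=\{\zeta\in\mathcal C\mid g^\top e(0)=1\}$ is nonempty, closed, convex, and bounded, hence weakly compact. The map

$$\zeta\mapsto\frac{\zeta+\sigma\zeta}{1+g^\top e(1)}$$

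sends $\mathcal C_1$ into itself and is weakly continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex Hausdorff space has a fixed point.

The fixed point satisfies $\sigma\zeta=z\zeta$ with $z=g^\top e(1)\ge0$. Square summability gives $z<1$, and $\ell(\zeta(0))/(1-z^2)=\|\zeta\|_\ell^2\le\gamma$. Thus $(\zeta(0)/\sqrt\gamma,z)\in\mathcal M$, which yields $h(g)\ge1/\sqrt\gamma$. ∎

## IV. Limits on closed-loop performance

### A. A lower bound for all controllers

We first consider tasks that locally impose one inequality.

**Definition 3.** A task has *normal* $g\in\mathbb S$ if

1. $g^\top c\le0$ for all $c\in\mathcal X$;
2. $|c|_{\mathcal X}=o(\|c\|)$ as $c\to0$ with $g^\top c\le0$;
3. there is $L>0$ with $\|r(t)\|\le L\|x_T(0)\|$ for all $r\in\mathcal R$ and all $t$.

**Theorem 1.** Let the task have normal $g$, and let $0<\gamma<h(g)^{-2}$. There is $k\in\mathbb N$ such that the following holds for all $\varepsilon\in(0,1/k]$. The state $x=\varepsilon P^{-1}g$ has $V(x)<\infty$, and every admissible input sequence from $x$ satisfies

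$$J_t>\gamma V(x_u(t))+\varepsilon^2/k\quad\text{for some }t\le k. \tag{4}$$

In particular, $\Gamma(\mathcal R)\ge h(g)^{-2}$.

*Proof.* We first show that

$$V(x)\le(g^\top x)_+^2+o(\|x\|^2)\quad\text{as }x\to0. \tag{5}$$

Apply property 2 to $c=x-(g^\top x)_+P^{-1}g$. This gives a solution $r$ with $\|x-x_T(0)\|_P\le(g^\top x)_++o(\|x\|)$. By property 3, $r=O(\|x\|)$.

Use the input $u=u_T+Ke$, where $e=x-x_T$. For the linearization, $\|e\|_P^2-\|e^+\|_P^2=\ell(e,Ke)$, which is positive definite in $e$. By continuous differentiability, for every $\eta>0$ the nonlinear system satisfies

$$\ell(e,Ke)\le(1+\eta)\big(\|e\|_P^2-\|e^+\|_P^2\big)$$

whenever $r$ and $e$ are small enough. The trajectory therefore stays small and admissible, and its cost is at most $(1+\eta)\|e(0)\|_P^2$. This proves (5).

Now suppose the claim fails. For every large $k$, there are $\varepsilon_k\le1/k$ and an admissible trajectory $(x^k,u^k)$ from $\varepsilon_kP^{-1}g$ with

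$$J_t^k\le\gamma V(x^k(t))+\varepsilon_k^2/k\quad\text{for all }t\le k. \tag{6}$$

By (5), $J_0^k=O(\varepsilon_k^2)$. Let $r^k$ be the emergent solution and put $(e^k,w^k)=((x^k,u^k)-r^k)/\varepsilon_k$. These sequences are bounded in $\ell^2$. In particular, $x_T^k(0)=O(\varepsilon_k)$. By property 3, $r^k$, $x^k$, and $u^k$ are then $O(\varepsilon_k)$ uniformly in time.

Along a subsequence, $(e^k,w^k)$ converges at every time to some $(e,w)$. The limit obeys the linearized dynamics. Property 1 and shift invariance give $g^\top x^k(t)\le\varepsilon_k\,g^\top e^k(t)$, and hence $g^\top e(0)\ge1$. Dividing (6) by $\varepsilon_k^2$ and using (5) and Fatou's lemma yields (3). This contradicts Lemma 2. ∎

### B. Construction of tasks

If $B$ is invertible, the implicit function theorem makes every small state $c$ an equilibrium with input $O(\|c\|)$. The equilibria in a small half-ball then form a task with any prescribed normal, also for nonlinear agents. For general linear agents, we use periodic solutions.

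**Lemma 3.** Let the agents be linear and $m\ge2$. For all $g$ in a dense subset of $\mathbb S$, there exist

1. a matrix $F$ such that $\Phi=A+BF$ satisfies $g^\top\Phi=g^\top$ and $\Phi^n=I$;
2. a $2n$-periodic trajectory $r^\circ=(x^\circ,u^\circ)$ of the unconstrained dynamics with $g^\top x^\circ(0)=1$ and $g^\top x^\circ(t)=0$ for $0<t<2n$.

The proof is in the appendix. For such $g$, the trajectories

$$\mathcal R_g=\{(\Phi^tc,F\Phi^tc)_{t\ge0}\mid g^\top c\le0\} \tag{7}$$

form an $n$-periodic task with normal $g$ for the unconstrained system. Adding the condition $\max_t\|\Phi^tc\|\le\rho$ gives a compact convex task with the same normal. For small $\rho$, it lies in the interior of $Z$.

**Remark 2.** Compact convex tasks for linear agents fit the framework of [1]. Take box constraints containing the solutions in their interior, and outputs $y_i=(x_i,u_i)$. Admit as references all periodic trajectories in slightly smaller boxes. Use LQR terminal ingredients and a quadratic penalty on reference changes. Let $W^{\mathrm c}$ be the squared distance to $\mathcal R$, assigned to the centre of a star graph. It is convex and shift invariant, with a Lipschitz gradient and quadratic growth, as required by the design in [1, Sec. IV-D]. As in the examples of [1], injectivity in its Assumption 2 is understood for the state and input maps jointly.

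**Corollary 1.** Consider $m\ge2$ linear agents with box constraints, and let $1\le\gamma<\nu$. There is a task covered by Remark 2 with the following property. From some initial states arbitrarily close to a solution, no sequence of controllers indexed by $N$ achieves

$$J_t\le\gamma V(x(t))+\delta(N)\quad\text{for all }t,\qquad\text{with }\delta(N)\to0.$$

*Proof.* By continuity of $h$, some $g$ from Lemma 3 has $h(g)^{-2}>\gamma$. Apply Theorem 1 to the truncation of (7), and take $N$ with $\delta(N)<\varepsilon^2/k$. ∎

By Lemma 1, this rules out asymptotically optimal performance at all times unless $A+BK$ is a nonnegative multiple of the identity.

### C. A state feedback that attains the bound

**Definition 4.** A task is *translation invariant* if distinct solutions have distinct initial states and $\mathcal X+x_T(1)-x_T(0)=\mathcal X$ for every solution.

For unconstrained linear agents, this covers all set-point tasks, convex or not, and the tasks (7). It also covers every task that is a linear space of trajectories determined by their initial states.

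**Theorem 2.** Let the agents be linear and unconstrained.

1. For every translation-invariant task, there is a state feedback whose cost is at most $\nu V(x)$ from every state $x$.
2. If $m\ge2$, the supremum of $\Gamma(\mathcal R)$ over translation-invariant tasks equals $\nu$.
3. If $B$ is invertible, then $\Gamma(\mathcal R)=\nu$ for every set-point task whose set $\mathcal X$ is compact and convex, with nonempty interior and $C^1$ boundary.

The feedback selects a nearest solution in a norm for which this selection never needs revision. We use the following observation.

**Lemma 4.** Let $\|\cdot\|_*$ be a seminorm for which every state has a nonempty compact set of nearest points in $\mathcal X$. Let $p(x)$ be the lexicographically smallest of them. If

$$\|x-x'\|_*+\|x'-p(x)\|_*\le\|x-p(x)\|_*,$$

then $p(x')=p(x)$.

*Proof.* For every $c\in\mathcal X$,

$$\|x'-c\|_*\ge\|x-c\|_*-\|x-x'\|_*\ge\|x-p(x)\|_*-\|x-x'\|_*\ge\|x'-p(x)\|_*.$$

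Thus $p(x)$ is nearest to $x'$. Any other point nearest to $x'$ gives equality throughout, so it is also nearest to $x$. ∎

*Proof of Theorem 2.* 1) Let $\|\cdot\|_*$ be the norm with unit ball $\operatorname{conv}\{v\mid(v,w,z)\in\mathcal M\}$. The support function of this ball is $h$. By (2), the ball contains $\{e\mid\|e\|_P\le\nu^{-1/2}\}$, and hence

$$\|e\|_*^2\le\nu\|e\|_P^2. \tag{8}$$

Given $x$, let $r$ be the solution starting at $p(x)$, and set $e=x-p(x)$. Choose finitely many modes $(v_j,w_j,z_j)\in\mathcal M$ and weights $\theta_j\ge0$ with $e=\sum_j\theta_jv_j$ and $\sum_j\theta_j=\|e\|_*$. Define

$$\mu(x)=u_T(0)+w,\qquad w=\sum_j\theta_jw_j.$$

The next state is $x^+=x_T(1)+e^+$ with $e^+=\sum_j\theta_jz_jv_j$. Since $z_j\in[0,1]$,

$$\|e-e^+\|_*+\|e^+\|_*\le\sum_j\theta_j(1-z_j)+\sum_j\theta_jz_j=\|e\|_*.$$

Lemma 4 gives $p(x_T(0)+e^+)=x_T(0)$. Translation by $x_T(1)-x_T(0)$ preserves $\mathcal X$ and the lexicographic order. Therefore $p(x^+)=x_T(1)$, and the feedback follows the same solution at all times.

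The triangle inequality, applied first to $\sqrt\ell$ and $\|\cdot\|_*$ and then in $\mathbb R^2$, yields

$$\ell(e,w)+\|e^+\|_*^2\le\Big(\sum_j\theta_j\sqrt{1-z_j^2}\Big)^2+\Big(\sum_j\theta_jz_j\Big)^2\le\|e\|_*^2.$$

Summing over time bounds the cost by $\min_{c\in\mathcal X}\|x-c\|_*^2$. By (8), this is at most $\nu V(x)$.

2) Part 1 gives $\Gamma\le\nu$. Theorem 1 gives $\Gamma(\mathcal R_g)\ge h(g)^{-2}$ on a dense subset of $\mathbb S$, and $h$ is continuous.

3) Let $g$ attain the maximum in (2). Move the origin to an equilibrium that maximizes $g^\top c$ over $\mathcal X$. The task then has normal $g$, so Theorem 1 and part 1 give the claim. ∎

### D. General periodic tasks

Without translation invariance, a solution can move from the boundary of $\mathcal X$ into its interior. Any remaining error then places the agents on another solution, where the optimal cost is zero. This leaves only deadbeat control.

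**Theorem 3.** For $m\ge2$ unconstrained linear agents, the supremum of $\Gamma(\mathcal R)$ over all tasks equals $\nu_0$. In particular, it is infinite unless $\operatorname{ran}A\subseteq\operatorname{ran}B$. The lower bound uses compact convex tasks of period $2n$ and remains valid under constraints.

*Proof.* For the upper bound, let $\nu_0<\infty$. The set $\{v\mid(v,w,0)\in\mathcal M\}$ is compact and convex with support function $h_0$. As in (8), every $e$ therefore admits $w$ with $Ae+Bw=0$ and $\ell(e,w)\le\nu_0\|e\|_P^2$. Choose a solution attaining $V(x)$, reach it in one step, and follow it. Then $J_0\le\nu_0V(x)$ and $J_t=0$ for $t\ge1$.

For the lower bound, take $g$, $F$, $\Phi$, and $r^\circ$ from Lemma 3. Let $\mathcal R$ be the convex hull of the shifts of $r^\circ$ and of all trajectories $(\Phi^tc,F\Phi^tc)$ with

$$|g^\top c|\le\tfrac12,\qquad\max_t\|\Phi^tc\|\le\rho.$$

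Choose $\rho$ so large that $x^\circ(1)$ is interior to $\mathcal X$.

The state $x=x^\circ(0)+\varepsilon P^{-1}g$ has $V(x)\le\varepsilon^2$. Suppose it has a $\gamma$-consistent input for all small $\varepsilon>0$, with emergent solution $r$ and errors $(e,w)$. Then $e(0)$ and $e(1)$ are $O(\varepsilon)$, so $g^\top x_T(0)\ge1-O(\varepsilon)$. Every generator of $\mathcal R$ other than $r^\circ$ has $g^\top x_T(0)\le1/2$. Hence $r=r^\circ+O(\varepsilon)$, and $x_u(1)\in\mathcal X$ for small $\varepsilon$.

Thus $V(x_u(1))=0$, and consistency forces $e(1)=0$. We also have $g^\top e(0)\ge\varepsilon$ and $\ell(e(0),w(0))\le\gamma\varepsilon^2$. Therefore $h_0(g)\ge\gamma^{-1/2}$, which shows $\Gamma(\mathcal R)\ge h_0(g)^{-2}$. Density and continuity of $h_0$ give the supremum $\nu_0$.

Under constraints, scale $\mathcal R$ into the interior of $Z$. The LQR input remains admissible for small $\varepsilon$, so the same argument applies. ∎

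## V. Networks of integrators

We now evaluate the factor for unconstrained scalar agents $x_i(t+1)=x_i(t)+u_i(t)$. After rescaling each state and input, any positive weights take the form

$$\ell(e,w)=\sum_{i=1}^m\Big(a_ie_i^2+\frac{1-a_i}{a_i}w_i^2\Big),\qquad a_i\in(0,1).$$

Then $P=I$ and $K=-\operatorname{diag}(a_i)$. We call $1/a_i$ the optimal time constant of agent $i$. With the LQR terminal cost, it is the constant $c_i^{\mathrm f}$ of [1, Assm. 4].

A mode with $z=1-b$ has $w=-bv$. Maximizing $g^\top v$ over the resulting ellipsoid gives

$$h(g)^2=\max_{0<b\le1}\sum_{i=1}^mg_i^2\,\kappa(a_i,b),\qquad\kappa(a,b)=\frac{ab(2-b)}{a^2+(1-a)b^2}. \tag{9}$$

We have $\kappa(a,a)=1$ and

$$\frac{ab(2-b)}{a^2+b^2}\le\kappa(a,b)\le\frac{2ab}{a^2+b^2}=\operatorname{sech}\Big(\ln\frac ab\Big), \tag{10}$$

where the upper bound is equivalent to $2ab\le a^2+b^2$.

### A. Network size, task dimension, and time constants

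**Theorem 4.** Let $\tau>1$ and $a_i\ge1/\tau$ for all $i$. For every set-point task whose set $\mathcal X$ has affine dimension $d$, some state feedback achieves the factor

$$\min\Big\{m,\ d+1,\ \frac{\ln\tau+7}{\pi}\Big\}. \tag{11}$$

Conversely, let $m\ge2$ and $a_i=\tau^{-i/m}$. The balancing task $\mathcal X=\{c\in[-1,1]^m\mid\mathbf 1^\top c=0\}$, which has $d=m-1$, satisfies

$$\Gamma\ge\Big(\frac1m+\frac\pi{\ln\tau}\Big)^{-1}. \tag{12}$$

Letting $\tau\to\infty$ in (12) shows that the first two terms in (11) are sharp. Letting $m\to\infty$ shows that the third is sharp up to $7/\pi$.

*Proof.* For a unit vector $g$, choose $b=a_i$ in (9), where $g_i^2$ is largest. Then $h(g)^2\ge1/m$, so $\nu\le m$.

Next, consider the measure on $[1/\tau,1]$ with density $2/(b(2-b))$, an atom of mass 2 at $b=1$, and an atom of mass 4 at $b=1/\tau$. Its total mass is $\ln(2\tau-1)+6\le\ln\tau+7$. For $a\in[1/\tau,1)$, we have $\kappa(a,1)\ge a$ and $\kappa(a,1/\tau)\ge1/(2a\tau)$. By (10), the integral of $\kappa(a,\cdot)$ against this measure is at least

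$$\int_{1/\tau}^1\frac{2a\,db}{a^2+b^2}+2a+\frac2{a\tau}=\pi+2(a-\arctan a)+2\Big(\frac1{a\tau}-\arctan\frac1{a\tau}\Big)\ge\pi.$$

Bounding the maximum in (9) below by an average gives $\nu\le(\ln\tau+7)/\pi$. Theorem 2 supplies a feedback for both bounds on $\nu$.

For the bound $d+1$, let $\Pi$ be the orthogonal projector onto the direction space of the affine hull of $\mathcal X$. Following [12], set

$$\|e\|_*=\sum_i\sqrt{\Pi_{ii}}\,|e_i|,\qquad\text{so that}\qquad\|\Pi e\|\le\|e\|_*\le\sqrt d\,\|e\|.$$

The first inequality holds because column $i$ of $\Pi$ has norm $\sqrt{\Pi_{ii}}$. The second follows from Cauchy–Schwarz and $\operatorname{tr}\Pi=d$. The first also ensures that the sets of nearest points are nonempty and compact.

Apply $\mu(x)=K(x-p(x))$. Every error coordinate shrinks without changing sign, so Lemma 4 shows that $p$ is constant in closed loop. The cost is therefore $\|e\|^2$ with $e=x-p(x)$. Let $e'$ be the error to a Euclidean nearest point of $\mathcal X$. Then $(I-\Pi)e=(I-\Pi)e'$ and

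$$\|\Pi e\|\le\|e\|_*\le\|e'\|_*\le\sqrt d\,\|e'\|.$$

Hence $\|e\|^2\le(d+1)\|e'\|^2=(d+1)V(x)$.

For (12), let $g=\mathbf 1/\sqrt m$, and consider a $\gamma$-consistent trajectory from $\varepsilon g$. By (1), its errors obey $\|e(t)\|^2\le J_t\le J_0\le\gamma\varepsilon^2$, so the state remains $O(\varepsilon)$. For small $\varepsilon$, we thus have $V(x(t))=(g^\top x(t))^2=(g^\top e(t))^2$.

Replace each $e_i(t)$ by $|e_i(t)|$, and the inputs by the corresponding differences. This does not increase any stage cost and does not decrease $|g^\top e(t)|$. Lemma 2 now gives

$$\Gamma\ge h(\mathbf 1/\sqrt m)^{-2} \tag{13}$$

for arbitrary $a_i$. The function $\operatorname{sech}$ is unimodal, with maximum 1 and integral $\pi$. Its sum over a grid of spacing $\Delta$ is therefore at most $1+\pi/\Delta$. With $\Delta=(\ln\tau)/m$, (9) and (10) give $h(g)^2\le1/m+\pi/\ln\tau$. ∎

### B. Linear feedback

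With a quadratic $W^{\mathrm c}$, no penalty on reference changes, and inactive constraints, the scheme of [1] reduces to a linear state feedback. Linearity can be much more costly than (11).

**Theorem 5.** Consider a set-point task whose set $\mathcal X$ is a subspace of dimension $0<d<m$, with orthonormal basis $U\in\mathbb R^{m\times d}$. Let $\Gamma_{\mathrm{lin}}$ be the infimum of the factors achieved by linear state feedback. Then

$$\sup_{a\in(0,1)^m}\Gamma_{\mathrm{lin}}=\min_{\mathcal I}\|U_{\mathcal I}^{-1}\|^2,$$

where $U_{\mathcal I}$ ranges over the invertible $d\times d$ row submatrices of $U$.

The proof is in the appendix. The right-hand side is known from pseudoskeleton approximation [14]. For consensus, $U=\mathbf 1/\sqrt m$ and the value is $m$. In contrast, the feedback in the proof of Theorem 4 steers all agents to a median and achieves the factor 2.

## VI. Numerical example

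Consider two integrators with $a_1=0.1$ and $a_2=0.001$ that must agree on a point in $[-1,1]$. Changing the sign of $x_2$ turns this into the balancing task.

We bound $\kappa(a_1,b)+\kappa(a_2,b)$ using (10). If $b$ is within a factor 2 of one of the $a_i$, the sum is at most $1+0.04$. Otherwise, it is at most $0.8+0.2$. Hence (11) and (13) give

$$1.92<\Gamma\le2.$$

The example also shows why we charge each trajectory against its own limit. Run the scheme of [1] from $x(0)=(\varepsilon,-\varepsilon)$ with LQR terminal costs and $\lambda=\lambda(N)\ge1$. Choose the quadratic design in which the artificial reference $y(t)$ minimizes

$$\|x(t)-y\|^2+\lambda(y_1-y_2)^2+\lambda\|y-y(t-1)\|^2,$$

with the last term omitted at $t=0$. The input is $u_i=a_i(y_i-x_i)$. Summing the two optimality conditions shows that

$$\sum_i\frac{x_i(t+1)}{a_i}+\lambda\sum_iy_i(t)=-990\,\varepsilon\quad\text{for all }t\ge0. \tag{14}$$

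The optimal value is nonincreasing and at most $2\varepsilon^2$. Together with (14), this keeps all variables $O(\varepsilon)$ uniformly in $N$. Box and terminal constraints are therefore inactive for small $\varepsilon$.

The same bound and $y_1(0)+y_2(0)=0$ give $y(t)\to0$ as $N\to\infty$ for each fixed $t$. The reference solution in [1, Thm. 6] is thus the origin. However, (14) excludes convergence to the origin for every finite $N$, so the infinite-time cost relative to it is infinite. The limits in that theorem therefore cannot in general be taken in the order written. Our results do not rely on this effect, because $J$ uses the actual emergent solution.

## VII. Conclusion

We determined how far performance guarantees with an emergent solution can be extended from the initial time to all times. For unconstrained linear networks with quadratic costs, the worst-case factor is $\nu$ over translation-invariant tasks and $\nu_0$ over all periodic tasks. Both lower bounds occur within the framework of [1], and no horizon or cost design removes them.

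Some questions remain open. For set-point tasks with underactuated agents, we have shown only that $\nu$ is an upper bound. Our upper bounds do not cover active constraints. Finally, the optimal feedback uses global information and may be discontinuous, and we have not addressed its distributed implementation.

## Appendix: Proofs

### A. Proof of Lemma 3

By Heymann's lemma, there are $F_i$ and $b_i\in\operatorname{ran}B_i$ such that $(A_i+B_iF_i,b_i)$ is controllable. The controller canonical form then gives an invertible $M_i$ for which

$$v_i(s)=M_i(1,s,\dots,s^{n_i-1})^\top$$

satisfies $(A_i-sI)v_i(s)\in\operatorname{ran}B_i$ over $\mathbb C$, for all $s\in\mathbb C$.

Let $g_i$ be the blocks of $g$. The polynomials $g_1^\top v_1(s)$ and $g_2^\top v_2(s)$ have freely assignable coefficients. For a dense set of $g$, they have no common root and $g^\top B\ne0$. Fix such a $g\in\mathbb S$.

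Let $H=\ker g^\top$, and choose $b\in\operatorname{ran}B$ with $g^\top b=1$. The matrix $A_0=A+b(g^\top-g^\top A)$ satisfies $g^\top A_0=g^\top$, so it leaves $H$ invariant. We claim that $A_0|_H$ is controllable with inputs in $H\cap\operatorname{ran}B$.

Otherwise, the Hautus test gives $s\in\mathbb C$ and a complex functional $\phi^\top$, nonzero on $H$, that annihilates $(A_0-sI)H$ and $H\cap\operatorname{ran}B$. Extend it by $\phi^\top b=0$. Then $\phi^\top B=0$ and $\phi^\top(A-sI)=\beta g^\top$ for some $\beta$. Controllability of $(A,B)$ forces $\beta\ne0$. Applying this identity to $v_1(s)$ and $v_2(s)$, padded with zeros, makes $s$ a common root of the two polynomials. This is a contradiction.

Place the poles of the restricted system at the $n$-th roots of unity other than 1. Extend the feedback term by zero on $b$. The resulting $\Phi=A+BF$ satisfies $g^\top\Phi=g^\top$ and has each $n$-th root of unity as a simple eigenvalue. Hence $\Phi^n=I$.

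For the second assertion, set $x^\circ(0)=b$ and $x^\circ(1)=A_0b-b\in H$. Steer within $H$ to $x^\circ(n)=0$, remain there until time $2n-1$, and return to $b$ in one step. ∎

### B. Proof of Theorem 5

We use the identity $\|I-\Lambda\|=\|\Lambda\|$, valid for every projection $\Lambda\notin\{0,I\}$ [15]. The map $\Lambda_{\mathcal I}x=UU_{\mathcal I}^{-1}x_{\mathcal I}$ is a projection onto $\mathcal X$ with norm $\|U_{\mathcal I}^{-1}\|$.

Under $u=K(x-\Lambda_{\mathcal I}x)$, the agents in $\mathcal I$ do not move, so $\Lambda_{\mathcal I}x$ is constant. Since $I-\Lambda_{\mathcal I}$ vanishes on $\mathcal X$, the cost is

$$\|(I-\Lambda_{\mathcal I})x\|^2\le\|U_{\mathcal I}^{-1}\|^2V(x).$$

This proves the upper bound.

Conversely, let $\gamma>\sup_a\Gamma_{\mathrm{lin}}$. For each integer $M\ge2$, set $a_i=M^{-2i}$ and choose a linear feedback with factor at most $\gamma$. Its limit map $\Lambda_Mx=\lim_{t\to\infty}x(t)$ is a linear projection onto $\mathcal X$. All errors $e(t)=x(t)-\Lambda_Mx$ lie in $\ker\Lambda_M$. By (1), $\|I-\Lambda_M\|^2\le\gamma$. Along a subsequence, $\Lambda_M$ therefore converges to a projection $\Lambda$ onto $\mathcal X$ with $\|I-\Lambda\|^2\le\gamma$.

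Fix an initial state $x\in\ker\Lambda$ and an index $1\le j<m$. The cost is at most $C=\gamma\|x\|^2$, and $e(0)\to x$ along the subsequence. Let $\bar e\in\ker\Lambda_M$ be the average of $e(t)$ over the first $M^{2j+1}$ steps. Cauchy–Schwarz, applied to the state cost and the input cost respectively, gives

$$\bar e_i^2\le\frac{C}{a_iM^{2j+1}}\le\frac CM\quad(i\le j),$$

$$|\bar e_i-e_i(0)|^2\le M^{2j+1}\frac{a_iC}{1-a_i}\le\frac{2C}M\quad(i>j).$$

In the limit, $(0,\dots,0,x_{j+1},\dots,x_m)\in\ker\Lambda$. Taking differences shows that $\ker\Lambda$ is spanned by coordinate vectors. Since it is complementary to $\mathcal X$, we have $\Lambda=\Lambda_{\mathcal I}$ for some invertible $U_{\mathcal I}$. Thus $\|U_{\mathcal I}^{-1}\|^2\le\gamma$. ∎
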